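# Periodic orbits and high-dimensional chaos: counting the cycles of a non-reciprocal model and recovering its mean-field dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In large systems with random non-reciprocal interactions, the typical equilibria do not reproduce the chaotic state found by Dynamical Mean-Field Theory (DMFT). We prove that periodic orbits do, for the continuous-time spherical model with fully non-reciprocal quadratic forces and no ferromagnetic term. Our counts concern *regular* orbits, whose linearized periodic problem has an inverse bounded by a fixed power of the dimension $N$. We show that the periodic solutions of the DMFT equation describe actual periodic orbits of a typical sample. Their quenched complexity is given by an explicit variational formula, and for long periods it is of the order of the period. We then weight by its inverse Floquet determinant every regular orbit whose period is below a fixed cutoff and whose phase-space contraction per degree of freedom is at least $L$. This ensemble concentrates on one correlation function and one Lagrange multiplier. When $L\to\infty$ after $N\to\infty$, both converge to those of the chaotic DMFT solution. The proofs combine a Kac-Rice integral over loops with the second moment method.

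---

Random asymmetric couplings can drive a large dynamical system into chaos [2]. Such systems are studied in two ways: DMFT follows typical trajectories, and the Kac-Rice formula counts equilibria [3–6]. Fournier, Pacco, Ros and Urbani [1] compared the two in a model where both can be solved, and found that they disagree. The chaotic state does not have the parameters of the typical equilibria, and the force does not vanish on it. They asked whether another static measure describes the attractor. How to modify the count so that it captures the dynamics is stated as an open problem in [7].

For hyperbolic flows the natural objects to count are periodic orbits, and long orbits weighted by their inverse instability reproduce time averages [8]. That theory does not apply here, since hyperbolicity is not known and the dimension grows. Mean numbers of cycles have been computed for binary networks in discrete time [9], and the Kac-Rice formula has been applied to limit cycles in the plane [10]. Lyapunov spectra of random networks have recently been derived by mean-field methods [11]. We know of no earlier computation, annealed or quenched, of the complexity of periodic orbits of a high-dimensional random flow.

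Here we carry out this count rigorously for the model of [1], and we show that it recovers the DMFT solution. Complete proofs are in the Supplemental Material (SM).

**The model.** We take the spherical model of [1] with fully non-reciprocal forces and no ferromagnetic term. We rescale it to the unit sphere of $\mathbb R^N$ and choose the time unit so that $2g^2=1$:
$$\partial_s\sigma=f(\sigma)-\lambda(\sigma)\sigma,\qquad f(\sigma)=W(\sigma\otimes\sigma),\qquad \lambda(\sigma)=\sigma\cdot f(\sigma).\tag{1}$$
The $N\times N^2$ matrix $W$ has independent centered Gaussian entries of variance $1/N$.

An *orbit* $\gamma$ means a non-constant periodic orbit of (1), traversed once. It has a minimal period $T_\gamma$ and a linearized Poincaré map $M_\gamma$. We define its contraction and its weight by
$$\ell_\gamma=\int_0^{T_\gamma}\lambda(\sigma(s))\,ds,\qquad w(\gamma)=\frac1{|\det(1-M_\gamma)|}.$$
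To leading order, one turn around $\gamma$ multiplies volumes by $e^{-N\ell_\gamma}$. The weight is that of the classical trace formula [8].

Because $f$ is homogeneous, an orbit with $\ell_\gamma>0$ is the radial projection of a unique periodic solution of
$$\partial_tx=-x+f(x),\qquad x\in\mathbb R^N .\tag{2}$$
This solution, the *lift* of $\gamma$, has minimal period $\ell_\gamma$. We parametrize it by $\theta=\omega t\in\mathbb R/2\pi\mathbb Z$, with $\omega=2\pi/\ell_\gamma$, and write $x'=\partial_\theta x$.

Fix any $b\ge6$. We call $\gamma$ *regular* if $\ell_\gamma>0$ and the linearized periodic problem
$$\mathcal J(u,\nu)=\omega u'+u-\nabla f(x)u+\nu x',\qquad \nu\in\mathbb R,\tag{3}$$
has a right inverse $L^2\to L^2\times\mathbb R$ of norm at most $N^b$. This is a quantitative form of $\det(1-M_\gamma)\ne0$.

**Dynamics.** The stationary DMFT equation of [1] for the correlation function reads $\partial_\tau^2\mathcal C=\lambda^2\mathcal C-\mathcal C^2$, with $\mathcal C(0)=1$. Its chaotic solution is
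$$\lambda_\infty=\sqrt{2/3},\qquad \mathcal C_\infty(\tau)=\operatorname{sech}^2(\lambda_\infty\tau/2).\tag{4}$$
The equation also has periodic solutions. Their analogues in neural networks were found to be unstable and were discarded [2].

For $L>2\pi$, let $C_L$ be the solution of $C''=C-C^2$ with minimal period $L$ and maximum at $0$. Set
$$\lambda_L=C_L(0)^{-1/2},\qquad T_L=L/\lambda_L,\qquad \mathcal C_L(\tau)=\lambda_L^2\,C_L(\lambda_L\tau).$$
Then $(\lambda_L,\mathcal C_L)$ solves the DMFT equation, and it converges to (4), locally uniformly, as $L\to\infty$. We measure the distance of an orbit from this solution by
$$\Delta_L(\gamma)=|T_\gamma-T_L|+\max_s|\lambda(\sigma(s))-\lambda_L|+\max_{|s-s'|\le T_\gamma}|\sigma(s)\cdot\sigma(s')-\mathcal C_L(s-s')| .$$

**Complexity of periodic orbits.** Write $\omega_L=2\pi/L$, $C_L(t)=\sum_jc_je^{ij\omega_Lt}$ and $d_j=1+\omega_L^2j^2$. Let $\phi(y)=\frac12(\log y+y^{-1}-1)$ for $y\ge1$, and $\phi(y)=0$ for $y\le 1$. Define
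$$\Sigma(L)=\inf_v\ \sum_{j\in\mathbb Z}\phi\!\left(\frac{2\,(c*v)_j}{d_jv_j}\right),\tag{5}$$
where $v$ ranges over positive even sequences and $*$ denotes convolution.

**Theorem 1.** *Fix $L>2\pi$ and $\eta>0$. For every sufficiently small $\delta>0$, the following holds with probability tending to one as $N\to\infty$. The number $\mathcal N$ of regular orbits with $\Delta_L(\gamma)\le\delta$ satisfies*
$$\left|\tfrac1N\log\mathcal N-\Sigma(L)\right|\le\eta .$$
*All but an exponentially small fraction of these orbits satisfy*
$$\left|\tfrac1N\log|\det(1-M_\gamma)|-\Sigma(L)-\log(1-e^{-L})\right|\le\eta .\tag{6}$$
*Moreover $\Sigma(L)\ge\frac12\log2-\frac14>0$ for every $L>2\pi$, and*
$$0.003\le\liminf_{L\to\infty}\frac{\Sigma(L)}L\le\limsup_{L\to\infty}\frac{\Sigma(L)}L\le0.047 .$$

A typical sample therefore has exponentially many isolated periodic orbits. For large $L$ they outnumber the equilibria, whose annealed complexity is $\frac12\log2$ [1,4].

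It was conjectured in [3] that the complexity of equilibria tracks the Lyapunov exponent, and [1] gave counterexamples. Equation (6) is an exact relation of this kind for periodic orbits: their complexity equals their log-instability, up to a term exponentially small in $L$.

**Comparing dynamics and periodic orbits.** Theorem 1 prescribes the correlation function. The next result prescribes neither the correlation function nor the Lagrange multiplier.

**Theorem 2.** *Fix $L>2\pi$ and $T>T_L$. Let $\mathcal P$ be the set of all regular orbits with $\ell_\gamma\ge L$ and $T_\gamma\le T$. Then, in probability,*
$$\frac1N\log\sum_{\gamma\in\mathcal P}w(\gamma)\longrightarrow-\log(1-e^{-L}).$$
*For every $\delta>0$ there is $\kappa>0$ such that, with probability tending to one,*
$$\sum_{\gamma\in\mathcal P,\ \Delta_L(\gamma)>\delta}w(\gamma)\le e^{-\kappa N}\sum_{\gamma\in\mathcal P}w(\gamma).$$

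The weighted ensemble thus selects $(\lambda_L,\mathcal C_L)$, and letting $L\to\infty$ gives the chaotic state (4). The selected orbits have squared speed close to $1-\lambda_L^2$. This tends to $1/3$, which is the non-zero squared force found in [1].

The mechanism is as follows. The weight $w$ cancels the Kac-Rice determinant. What remains is a relative entropy between two Gaussian laws, and it vanishes exactly on solutions of the DMFT equation. For two loops with normalized overlap $s$, the quadratic forces have overlap at most $s^2$, and this closes a second moment argument of the kind used for equilibria in [5,12]. The determinant is evaluated separately and gives (5), a formula similar in spirit to the capacity formulas for Fuglede-Kadison determinants [13].

**Conclusions.** For this model the static description sought in [1] exists at the level of the correlation function and the Lagrange multiplier, and it is provided by periodic orbits.

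The result has three limits. The lower bounds hold for the set of all orbits, but the upper bounds say nothing about orbits that are not regular. We compare with the DMFT solution after taking $N\to\infty$, and we do not claim that the orbits lie in the attractor at finite $N$. Finally, the ferromagnetic and partially reciprocal models of [1] are not covered.

### References

1. S. J. Fournier, A. Pacco, V. Ros, P. Urbani, arXiv:2503.20908.
2. H. Sompolinsky, A. Crisanti, H.-J. Sommers, Phys. Rev. Lett. **61**, 259 (1988); A. Crisanti, H. Sompolinsky, arXiv:1809.06042.
3. G. Wainrib, J. Touboul, Phys. Rev. Lett. **110**, 118101 (2013).
4. Y. V. Fyodorov, arXiv:1610.04831.
5. P. Kivimae, arXiv:2212.11452.
6. B. Lacroix-A-Chez-Toine, P. Le Doussal, V. Ros, arXiv:2611.08324.
7. S. J. Fournier, P. Urbani, arXiv:2511.09679.
8. R. Bowen, Amer. J. Math. **94**, 1 (1972); J. H. Hannay, A. M. Ozorio de Almeida, J. Phys. A **17**, 3429 (1984); P. Cvitanović, B. Eckhardt, J. Phys. A **24**, L237 (1991).
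9. U. Bastolla, G. Parisi, arXiv:cond-mat/9803224; S. Hwang et al., arXiv:1810.09325.
10. E. Lundberg, arXiv:2007.00724.
11. D. G. Clark, arXiv:2610.12426; H. A. Wang, W. P. Dai, arXiv:2610.14922.
12. E. Subag, Ann. Probab. **45**, 3385 (2017).
13. T. Mai, R. Speicher, *Fuglede-Kadison determinants of matrix-valued semicircular elements* (2024).
14. NIST Digital Library of Mathematical Functions, §22.11.
15. M. L. Eaton, *Group Invariance Applications in Statistics* (IMS, 1989).
16. K. Zumbrun, arXiv:1011.5695; X. Hu, P. Wang, arXiv:1504.01815.
17. R. Bhatia, *Positive Definite Matrices* (Princeton, 2007), Ch. 4.

---

# Supplemental Material

Section I describes the lift and classifies the periodic solutions of the DMFT equation. Section II introduces a Kac-Rice integral over loops and computes its first two moments. Section III relates this integral to actual orbits. Section IV studies the linearized problem at a typical point of the integral. Section V proves the theorems, apart from the bounds on $\Sigma$, which are in Section VI.

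Throughout, $L$, $b$ and $T>T_L$ are fixed. For Theorem 1 we take $T=T_L+1$. We write $\mathcal R$ for the set of regular orbits with $\ell_\gamma\ge2\pi$ and $T_\gamma\le T$. The letters $K$ and $\kappa$ denote large and small positive constants independent of $N$, and $O(N^{-\infty})$ means smaller than every power of $1/N$. Norms of loops are taken in $L^2(d\theta/2\pi)$ unless indicated.

Let $\Omega$ be the event that, for all $u,v\in\mathbb R^N$,
$$|W(u\otimes v)|\le K_0|u||v|,\qquad|\operatorname{div}f(u)|\le K_0\sqrt N\,|u| .$$
For large $K_0$ we have $\mathbb P(\Omega)\to1$. The first bound follows from a net argument. The second holds because $\operatorname{div}f$ is a linear form with independent Gaussian coefficients of bounded variance. All deterministic statements about $f$ are made on $\Omega$.

## I. The lift and the periodic DMFT solutions

### A. The lift

The substitution $x=r\sigma$, $ds=r\,dt$ turns (2) into (1) together with $dr/ds=\lambda r-1$. Over an orbit with $\ell=\ell_\gamma>0$, this linear equation has exactly one periodic solution,
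$$r(s)=\int_s^\infty\exp\Big(-\int_s^{s'}\lambda\Big)\,ds' .$$
Since $d\log r=\lambda\,ds-dt$, the lift has minimal period $\ell$. Conversely, every non-constant periodic solution of (2) is a lift. Its monodromy matrix $\mathcal M$ has eigenvalues $1$, $e^\ell$ and those of $M_\gamma$.

For $\gamma\in\mathcal R$ we have $\ell\le K$ and $\kappa\le r\le K$. Differentiating (2) shows that the lifts are *tame*, meaning that $\|x\|_{H^q}\le K_q$ for every $q$.

Let $Q(\theta,\theta')=x(\theta)\cdot x(\theta')$. We compare kernels with $C_L(t-t')$ through $t=\theta/\omega_L$. Along any sequence in $\mathcal R$,
$$\Delta_L(\gamma)\to0\iff\ell_\gamma\to L\ \text{ and }\ Q\to C_L\ \text{uniformly}.\tag{S1}$$
The forward implication follows from the formula for $r$. For the converse, $r\to1/\lambda_L$ with bounded second derivative, so $\lambda=(1+dr/ds)/r\to\lambda_L$.

### B. Periodic solutions

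For $0<\mathsf k<1$ put $\beta=\frac12(1-\mathsf k^2+\mathsf k^4)^{-1/4}$. Substitution shows that
$$C(t)=\tfrac12+2\beta^2(1+\mathsf k^2)-6\beta^2\mathsf k^2\operatorname{sn}^2(\beta t,\mathsf k)$$
solves $C''=C-C^2$. The maximum $C(0)$ runs over $(1,3/2)$. By the phase portrait, these are all the non-constant periodic solutions up to translation, and they are positive.

The period is $4\mathbf K(\mathsf k)(1-\mathsf k^2+\mathsf k^4)^{1/4}$, where $\mathbf K$ is the complete elliptic integral. The function $\log\mathbf K$ is convex in $\mathsf k^2$ with slope $\frac14$ at $0$. The logarithm of the other factor has slope greater than $-\frac14$. So the period has positive derivative, and it runs from $2\pi$ to $\infty$. As $\mathsf k\to1$ we get $C\to\frac32\operatorname{sech}^2(t/2)$.

The Fourier series of $\operatorname{sn}^2$ [14] gives
$$c_j=\frac{3\omega_L^2\,j}{\sinh(aj)}\quad(j\ne0),\qquad a=\pi\mathbf K'/\mathbf K,\tag{S2}$$
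and $c_0\ge c_1$ because $C_L>0$. Thus $c_j\asymp(1+|j|)e^{-a|j|}$. The differential equation reads $c*c=dc$.

For $|j|\le m$,
$$\sum_{|l|,|j-l|\le m}c_lc_{j-l}=(1+O(m^{-2}))\,d_jc_j .\tag{S3}$$
Indeed, the omitted terms sum to at most $Km(1+m-|j|)e^{-a|j|-2a(m-|j|)}$, while $d_jc_j\asymp(1+|j|)^3e^{-a|j|}$.

**Lemma 1.** *Consider continuous kernels on $(\mathbb R/L\mathbb Z)^2$, and let $\square=(1+\partial_t)(1+\partial_{t'})$.*

*(a) A non-zero positive semidefinite solution of $\square Q=Q^2$ is either $Q\equiv1$ or $Q=C_{L/k}(t-t')$, for an integer $1\le k<L/2\pi$.*

*(b) Let $C$ be one of these solutions and let $h$ be smooth. If $\square R-2C(t-t')R=h(t-t')$, then $R$ depends only on $t-t'$, and $-R''+R-2CR=h$.*

*(c) If $C$ is not constant, the periodic solutions of $-R''+R-2CR=0$ are the multiples of $C'$.*

*Proof.* Solutions are smooth, because $\square^{-1}$ gains a derivative. Multiply the equation in (a) by $\dot Q=(\partial_t+\partial_{t'})Q$ and integrate over the torus. Every term is a total derivative except $\dot Q^2$, so $\dot Q=0$. Hence $Q$ is a function of $t-t'$ that is maximal at $0$ and solves $C''=C-C^2$. The same computation with $\dot R$ proves (b). For (c), a second solution is $\partial_{\mathsf k}C$, which grows linearly because the period has non-zero derivative. ∎

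## II. A Kac-Rice integral over loops

### A. Definition and first moment

Set
$$m=\lfloor N^{1/20}\rfloor,\qquad n=2m+1,\qquad\epsilon=e^{-m^2}.$$
Let $\Pi_k$ be the projection on frequencies $|j|\le k$, let $\Pi=\Pi_m$, and let $D=1+\omega\partial_\theta$. On the range of $\Pi$ we regard $D$ as an $n\times n$ matrix. The variable $\omega$ always stays in a compact subset of $(0,\infty)$.

We identify a loop $x=\Pi x$ with its $N\times n$ matrix $X$ of coefficients in a real orthonormal basis, so that $Q=X^TX$. Let $\Phi$ be the coefficient matrix of $\Pi(x\otimes x)$. Then $\Phi^T\Phi=\Pi(Q\circ Q)\Pi$, where $\circ$ is the pointwise product of kernels.

Let $p_\epsilon$ be the centered Gaussian density on $\mathbb R^{N\times n}$ with variance $\epsilon^2/N$ per entry. Define
$$E(x,\omega)=\Pi(Dx-f(x))=XD^T-W\Phi,\qquad Z(\mathcal A)=\int_{\mathcal A}(\det D)^N\,p_\epsilon(E)\,dX\,d\omega .$$
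Define also
$$\mathcal K(H\|\Gamma)=\tfrac12\big[\operatorname{tr}(\Gamma^{-1}H-1)-\log\det(\Gamma^{-1}H)\big]\ge0,$$
$$\Xi=\Phi^T\Phi+\epsilon^2,\qquad I(Q,\omega)=\mathcal K(DQD^T\|\Xi).$$

The rows of $W\Phi$ are independent Gaussian vectors with covariance $\Phi^T\Phi/N$. Hence $\mathbb Ep_\epsilon(E)$ is the density at $XD^T$ of independent rows with covariance $\Xi/N$. The image of $dX$ under $X\mapsto Q$ is $\pi^{nN/2}\Gamma_n(N/2)^{-1}(\det Q)^{(N-n-1)/2}dQ$, where $\Gamma_n$ is the multivariate gamma function [15]. For a set $\mathcal A$ defined in terms of $(Q,\omega)$, Stirling's formula therefore gives
$$\mathbb EZ(\mathcal A)=e^{O(n^2\log N)}\int_{\mathcal A}(\det Q)^{-(n+1)/2}e^{-NI}\,dQ\,d\omega .\tag{S4}$$
Since $\Xi\succeq\epsilon^2$, we have $(\det Q)^{-1/2}\le e^{I+n/2}\epsilon^{-n}\det D$. If $\operatorname{tr}Q\le K$ on $\mathcal A$, it follows that
$$\mathbb EZ(\mathcal A)\le\exp\Big(O(n^4)-(N-n-1)\inf_{\mathcal A}I\Big).\tag{S5}$$

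Let $Q_*$ be the matrix that is diagonal in the Fourier basis with entries $c_j$, $|j|\le m$. Put
$$\mathcal A_*=\{\|Q-Q_*\|\le\epsilon,\ \ L+1/N\le2\pi/\omega\le L+2/N\}.$$
On $\mathcal A_*$ we have $(1-\sqrt\epsilon)Q_*\preceq Q\preceq(1+\sqrt\epsilon)Q_*$, so these loops are tame. By the Schur product theorem and (S3), all eigenvalues of $\Xi^{-1}DQD^T$ are $1+O(n^{-2})$ on $\mathcal A_*$. Thus $I=O(n^{-3})$ there. The set has volume $e^{-O(n^4)}$ in $(Q,\omega)$, and (S4) gives
$$\mathbb EZ(\mathcal A_*)=e^{o(N)}.\tag{S6}$$

### B. Second moment

**Lemma 2.** *$Z(\mathcal A_*)/\mathbb EZ(\mathcal A_*)\to1$ in $L^2$.*

*Proof.* Fix $(Q_1,\omega_1)$ and $(Q_2,\omega_2)$ in $\mathcal A_*$. Write $X_i=O_iQ_i^{1/2}$, with independent uniform orthonormal frames $O_1,O_2$. Let
$$\Lambda=\frac{\mathbb E[p_\epsilon(E_1)p_\epsilon(E_2)]}{\mathbb Ep_\epsilon(E_1)\,\mathbb Ep_\epsilon(E_2)} .$$
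It suffices to show that the average of $\Lambda$ over the frames is at most $1+o(1)$, uniformly.

Put $S=O_1^TO_2$, $s=\|S\|$ and $B_i=Q_i^{1/2}D_i^T\Xi_i^{-1/2}$, so that $B_i^TB_i=1+O(n^{-2})$. Put $Y=\Xi_1^{-1/2}\Phi_1^T\Phi_2\Xi_2^{-1/2}$. Each $\Phi_i\Xi_i^{-1/2}$ is a contraction with range inside that of $O_i\otimes O_i$. Therefore
$$\|Y\|\le\|S\otimes S\|=s^2 .$$
The ratio of Gaussian densities is
$$\Lambda=(\det\Gamma)^{-N/2}e^{-\frac N2\operatorname{tr}(\Gamma^{-1}-1)H},\qquad\Gamma=\begin{pmatrix}1&Y\\Y^T&1\end{pmatrix},\quad H=\begin{pmatrix}B_1^TB_1&B_1^TSB_2\\B_2^TS^TB_1&B_2^TB_2\end{pmatrix}.$$

*Small overlap.* For $s\le\frac12$, the diagonal blocks of $\Gamma^{-1}-1$ are $O(s^4)$ and the other two are $O(s^2)$. Hence $|\log\Lambda|\le KNns^3$, and $\Lambda=1+o(1)$ when $s\le N^{-2/5}$. A net argument gives $\mathbb P(s>z)\le2\cdot9^{2n}e^{-Nz^2/8}$. So the range $N^{-2/5}\le s\le\kappa/n$ contributes $o(1)$ if $\kappa$ is small.

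*Large overlap.* Let $s\ge\kappa/n$. The least eigenvalue of $H$ is at most $(1-s)(1+O(n^{-2}))$, and that of $\Gamma$ is at least $1-s^2$. So $\Gamma^{-1}H$ has an eigenvalue below $1-s/3$, and
$$\mathcal K(H\|\Gamma)\ge s^2/36\ge\kappa^2/(36n^2).$$
The matrix $S$ is a corner of a Haar orthogonal matrix, with density $e^{O(n^2\log N)}\det(1-S^TS)^{(N-2n-1)/2}$ [15]. Directly from the definitions,
$$\Lambda\det(1-S^TS)^{N/2}=e^{-N[\mathcal K(H\|\Gamma)-I_1-I_2]} .$$
Since $\Gamma\succeq\epsilon^2/K$, we also have $\det(1-S^TS)^{-1/2}\le e^{\mathcal K(H\|\Gamma)}(K/\epsilon)^{2n}$. This range therefore contributes at most
$$\exp\big(-(N-2n-1)\kappa^2/(36n^2)+O(N/n^3)+O(n^4)\big)=o(1).\qquad∎$$

## III. From the integral to periodic orbits

For a loop $x$, let $G=\nabla f(x)$ and $J=D-G$, so that $\mathcal J(u,\nu)=Ju+\nu x'$. Let $\mathcal J_m$ be the derivative of $E$ at $(\Pi x,\omega)$, and let $J_m=\Pi J\Pi$. For tame $x$, the matrix $\mathcal J_m$ differs from the compression of $\mathcal J$ by $O(N^{-\infty})$.

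For an operator $B$ put $\varsigma(B)=\inf_{\|p\|=1}\|B^*p\|$. An orbit is regular exactly when $\varsigma(\mathcal J)\ge N^{-b}$. Finally, set
$$\mathcal V(x,\omega)=\frac{\det(\mathcal J_m\mathcal J_m^T)^{1/2}}{(\det D)^N},\qquad\rho=N^{-b-3}.$$

At a lift, $J$ has index zero and $Jx'=0$. Testing $\mathcal J^*$ on $\ker J^*$ shows that a regular orbit has $\|x'\|\ge N^{-b}$. It also has $\ker\mathcal J=\mathbb R(x',0)$ and $x'\notin\operatorname{ran}J$.

### A. Truncation of the linearized problem

**Lemma 3.** *(a) For tame $x$ and every $q$, each of $\varsigma(\mathcal J)$ and $\varsigma(\mathcal J_m)$ is at most $K_q$ times the other, plus $K_qm^{-q}$.*

*(b) Uniformly over lifts of orbits in $\mathcal R$, we have $\mathcal V=e^{o(N)}\,|\det(1-M_\gamma)|\,(1-e^{-\ell})^{-N}$.*

*Proof.* Let $\Pi^>=1-\Pi_{m/2}$. The operator $(D^*)^{-1}G^T$ maps $H^q$ to $H^{q+1}$ with bounded norm.

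(a) Let $\|p\|=1$ and $\|J^*p\|\le\delta$. Iterating $p=(D^*)^{-1}G^Tp+O(\delta)$ gives $\|\Pi^>p\|\le K_q(\delta+m^{-q})$. The same holds if $p=\Pi p$ and $\|J_m^*p\|\le\delta$. In the first case use $J_m^*\Pi p=\Pi J^*p+\Pi G^T(1-\Pi)p$. In the second use $J^*p=J_m^*p-(1-\Pi)G^Tp$ and $\|(1-\Pi)G^T\Pi_{m/2}\|=O(N^{-\infty})$. In both cases $\langle p,x'\rangle$ changes by $O(N^{-\infty})$.

(b) Let $z$ be complex with $0<|z|\le N^{-b}/2$. Let $\|p\|=1$ and $h=(J+z)^*p$. Since $Jx'=0$,
$$N^{-b}\le\|J^*p\|+|\langle p,x'\rangle|\le\|h\|+|z|+K\|h\|/|z| .$$
Thus $\|(J+z)^{-1}\|\le KN^b/|z|$, and $e^{z\ell}$ is not an eigenvalue of $\mathcal M$. The eigenvalue $1$ of $\mathcal M$ is algebraically simple because $x'\notin\operatorname{ran}J$. So the eigenvalues of $M_\gamma$ lie at distance at least $\kappa N^{-b}$ from $1$, and
$$|\det(1-e^{-\rho\ell}\mathcal M)|=N^{O(1)}|\det(1-M_\gamma)| .\tag{S7}$$

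Put $\mathcal T=(G-\rho)D^{-1}$ and $\mathcal T_k=\Pi_k\mathcal T\Pi_k$. Hill's formula for first-order systems (see [16]) states that
$$\lim_{k\to\infty}\det(1-\mathcal T_k)=\frac{\det(1-e^{-\rho\ell}\mathcal M)}{(1-e^{-\ell})^N}\exp\Big(-\frac12\int_0^\ell\operatorname{tr}(G-\rho)\,dt\Big).\tag{S8}$$
To check the normalization, multiply $G-\rho$ by a parameter. The logarithmic derivatives of the two sides agree, because symmetric Fourier summation evaluates the Green function on the diagonal as the mean of its one-sided limits. On $\Omega$ the exponential factor is $e^{O(\sqrt N)}$.

We now replace the limit by $k=m$. For $m<k\le\infty$ let $\Theta=\mathcal T_k-\mathcal T_m$. Since $G$ is smooth, $\Pi_{m/2}\Theta$ and $\Theta\Pi_{m/2}$ are $O(N^{-\infty})$. Hence
$$\|\Theta\|\le K/m,\qquad\|\Theta\|_{HS}^2\le KN/m .\tag{S9}$$
The operator $(1-\mathcal T)^{-1}=1+(G-\rho)(J+\rho)^{-1}$ has norm $N^{O(1)}$, and $\|\mathcal T^q\Pi^>\|\le K_qm^{-q}$. Taking $q$ large and fixed, we see that
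$$(1-\mathcal T)^{-1}\Pi^>=\sum_{i<q}\mathcal T^i\Pi^>+(1-\mathcal T)^{-1}\mathcal T^q\Pi^>$$
is bounded. So $(1-\mathcal T)^{-1}\Theta$ also obeys (S9). The case $k=\infty$ gives $(1-\mathcal T_m)^{-1}=(1+O(1/m))(1-\mathcal T)^{-1}$. Hence $R=(1-\mathcal T_m)^{-1}\Theta$ obeys (S9) as well.

For finite $k$, we have $R=\Theta+\mathcal T_mR$, $\|\mathcal T_m\|_{HS}\le K\sqrt N$ and $\operatorname{tr}\Theta=O(N/m)$. Therefore
$$\log\frac{\det(1-\mathcal T_k)}{\det(1-\mathcal T_m)}=-\operatorname{tr}R+O(\|R\|_{HS}^2)=O(N/\sqrt m).$$

Finally, $\det(1-\mathcal T_m)=\det(J_m+\rho)/(\det D)^N$. By (a), replacing $J_m$ by $J_m+\rho$ inside $\mathcal J_m$ multiplies each of its $nN$ singular values by $1+O(N^{-3})$. After this replacement,
$$\det(\mathcal J_m\mathcal J_m^T)=(1+o(1))\det(J_m+\rho)^2\,\big(1+\|(J_m+\rho)^{-1}\Pi x'\|^2\big),$$
and the last factor is $N^{O(1)}$. Together with (S7) and (S8), this proves (b). ∎

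### B. The contribution of one orbit

For $\gamma\in\mathcal R$ with lift $x$, define the *tube* $\mathcal O_\gamma$ as the $\rho$-neighborhood of the circle $\{(\Pi x(\cdot+\alpha),\omega):\alpha\in\mathbb R\}$ in the domain of integration of $Z$. Let $P_k$ be the projection on frequencies in $k\mathbb Z$.

**Lemma 4.** *For large $N$, uniformly over $\mathcal R$:*

*(a) The tubes are disjoint.*

*(b) $Z(\mathcal O_\gamma)=N^{O(1)}/\mathcal V=e^{o(N)}(1-e^{-\ell_\gamma})^Nw(\gamma)$, where $\mathcal V$ may be evaluated at any point of the tube.*

*(c) Every loop $y$ in a tube satisfies $\kappa\le\|y\|\le\|y\|_{H^1}\le K$. For $2\le k\le L$, the loop $v=y-P_ky$ satisfies $\|v\|\ge N^{-b-1}$ and $\|v\|_{H^1}\le K\|v\|$.*

*Proof.* (a) Consider the map
$$(y,\tilde\omega)\mapsto\big(\tilde\omega y'+y-f(y),\ \langle y-x,x'\rangle/\|x'\|\big)$$
from $H^1\times\mathbb R$ to $L^2\times\mathbb R$. Its derivative at $(x,\omega)$ has inverse of norm at most $KN^b$, and its second derivative is bounded. So it is injective on a ball of radius $\kappa N^{-b}$.

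Since $x'$ solves a linear equation, $\|x'\|_{H^2}\le K\|x'\|$. The shifts of $x$ inside this ball therefore realize every value of size $o(N^{-b})$ of the last coordinate. Hence every periodic solution at $H^1$ distance $O(m\rho)$ from $(x,\omega)$ is a shift of $x$.

(b) Fix a point of the circle, and complete $E$ to a square map by adding the coordinate along $\ker\mathcal J_m$. By Lemma 3(a), its derivative has inverse of norm at most $KN^b$. Its determinant is $\pm(\det D)^N\mathcal V$, and its second derivative is at most $N$.

On the ball of radius $2\rho$, this map is therefore injective, and both its determinant and $\mathcal V$ are constant up to a factor $1+o(1)$. At the center $E=O(N^{-\infty})$. So the image of the ball of radius $\rho$ contains the ball of radius $\kappa\rho N^{-b}$ around the origin.

Changing variables, a ball of radius $\rho$ or $2\rho$ contributes between $\kappa\rho N^{-b}/\mathcal V$ and $K\rho/\mathcal V$ to $Z$. The tube is covered by $O(1/\rho)$ balls of radius $2\rho$. Now apply Lemma 3(b).

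(c) It suffices to prove the bounds for the lift, with $\|v\|\ge\kappa N^{-b}$. Let $h=x(\cdot+2\pi/k)-x$, which is non-zero because the period is minimal. The norms of $h$ and $v$ are comparable, both in $L^2$ and in $H^1$. Since $h$ solves a linear equation with bounded coefficients, $\|h\|_{H^1}\le K\|h\|$.

Moreover $Jh=f(h)$. Regularity gives $h=\alpha x'+e$, with $\|e\|\le KN^b\|h\|^2$ and $|\alpha|\le\|h\|/\|x'\|\le N^b\|h\|$. Applying $1-P_k$, which fixes $h$, yields
$$\|h\|\le|\alpha|\,\|v'\|+\|e\|\le KN^b\|h\|^2 .\qquad∎$$

## IV. The linearized problem at a typical point

Fix $(x,\omega)$ with $X$ of rank $n$. Let $U$ be the range of $X$, and let $\mathcal F\subset U\otimes U$ be the range of $\Phi$. Let $\mathbb P_{x,\omega}$ be the law of $W$ reweighted by $p_\epsilon(E)$ and normalized. Under this law, the restriction of $W$ to $\mathcal F^\perp$ keeps its Gaussian distribution and is independent of the restriction to $\mathcal F$.

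For any family of events $\mathcal E_{x,\omega}$, Fubini's theorem gives
$$\mathbb EZ\big(\{(x,\omega)\in\mathcal A:\mathcal E_{x,\omega}\text{ occurs}\}\big)\le\mathbb EZ(\mathcal A)\,\sup_{\mathcal A}\mathbb P_{x,\omega}(\mathcal E_{x,\omega}).\tag{S10}$$

### A. The smallest singular value

**Lemma 5.** *Uniformly on $\mathcal A_*$, we have $\mathbb P_{x,\omega}\big(\Omega,\ \|E\|\le\sqrt\epsilon,\ \varsigma(\mathcal J_m)<N^{-5}\big)\to0$.*

*Proof.* The block of $W$ from $(U\otimes U)\cap\mathcal F^\perp$ to $U$ has at most $n^3$ entries. Its norm is thus at most $N^{-1/4}$ with probability tending to one. Let $\Omega'$ be the intersection of this event with $\Omega$ and $\{\|E\|\le\sqrt\epsilon\}$.

Let $\mathcal B$ be the square matrix obtained by restricting $\mathcal J_m$ to $(x',0)^\perp$. Then $\varsigma(\mathcal J_m)\ge\varsigma(\mathcal B)$. Write $u_\perp$ for the $U^\perp$ component of a loop $u$.

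*Step 1.* We claim that there is $\kappa>0$ such that, on $\Omega'$ and for large $N$, every unit vector with $\|\mathcal B(u,\nu)\|\le\kappa$ has $\|u_\perp\|\ge\kappa$.

Suppose instead that $\mathcal B(u,\nu)\to0$ and $u_\perp\to0$ along a sequence. The loops $u$ are bounded in $H^1$. Since $\Phi^T\Phi\succeq e^{-Km}$, we may set $Q=Q_*$, $\omega=\omega_L$ and $E=0$ at the cost of errors $o(1)$.

In a complex orthonormal basis of $U$ with $e_{-j}=\bar e_j$, we then have $x=\sum\sqrt{c_j}\,e^{ij\theta}e_j$. The space $\mathcal F$ is spanned by the orthogonal tensors
$$\Phi_j=\sum_l\sqrt{c_lc_{j-l}}\;e_l\otimes e_{j-l},\qquad\text{with}\quad W\Phi_j=(1+i\omega j)\sqrt{c_j}\,e_j .$$
Let $u_j$ be the components of $u$ along $e_j$, and project the equation on $U$. By (S3), up to an error $o(1)$ in norm,
$$(Du+\nu x')_j=\Pi\left[\frac2{1-i\omega j}\sum_lc_{j-l}\sqrt{c_l/c_j}\;e^{i(j-l)\theta}u_l\right].\tag{S11}$$

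We have $c_{j-l}\sqrt{c_l/c_j}\le Ke^{-a|j-l|/3}$. So the components of $u$ with $|j|>k$ have total norm at most $K/k+o(1)$. A subsequence of $(u,\nu)$ therefore converges strongly in $L^2(\ell^2)\times\mathbb R$. The limit is a unit vector orthogonal to $(x',0)$, and it solves (S11) without truncation.

Multiply (S11) by $(1-i\omega j)\sqrt{c_j}\,e^{-ij\theta'}$ and sum over $j$. The kernel $R(t,t')=u(t)\cdot x(t')$ satisfies
$$\square R-2C_LR=-\frac\nu\omega\,(C_L'-C_L'')(t-t').$$
By Lemma 1(b), $R$ depends only on $t-t'$. Pairing its equation with $C_L'$ gives $\nu=0$. Lemma 1(c) then gives $R\propto C_L'$, that is, $u\propto x'$. This is a contradiction.

*Step 2.* Let $\xi$ be the standard Gaussian vector formed by the entries of $\sqrt N\,W$ on $\mathcal F^\perp$. It has at most $N^3$ coordinates, and $\mathcal B$ is affine in $\xi$. We claim that there is a constant $\delta_0>0$ with the following property. On $\Omega'$, any unit vectors with $\|\mathcal B^Tp\|\le\delta_0$ and $\|\mathcal B(u,\nu)\|\le\delta_0$ satisfy
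$$|\nabla_\xi\langle p,\mathcal B(u,\nu)\rangle|\ge\kappa/\sqrt N .\tag{S12}$$

Since $\mathcal J_m(x',0)=E'$ is negligible, $\|J_m^*p\|\le2\delta_0$. So $p$ is bounded in $H^1$, and $\|J^*p\|\le2\delta_0+K/m$. For small $\delta_0$, Gronwall's inequality gives $\min_\theta|p(\theta)|\ge\kappa$.

By Step 1, the loop $g=p\otimes u_\perp$ has $\|g\|\ge\kappa$, and $\|g\|_{H^1}\le K$. A bounded number of Fourier modes thus carries half of its squared norm. The part of the gradient that comes from $U\otimes U^\perp$ has squared norm
$$\frac1N\Big|\int x\otimes g\,\frac{d\theta}{2\pi}\Big|^2\ge\frac1{2N}\sum_{|j|\le m}c_j|\hat g_j|^2\ge\frac\kappa N .$$
This proves (S12).

*Step 3.* Condition on the restriction of $W$ to $\mathcal F$. The function $\varsigma=\varsigma(\mathcal B)$ is Lipschitz in $\xi$. At almost every point where $\varsigma>0$, its gradient is $\nabla_\xi\langle p,\mathcal B(u,\nu)\rangle$ for the corresponding singular vectors.

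On a coordinate line, $\varsigma$ takes almost every value $z$ at most $2nN$ times, since such points are roots of $\det(\mathcal B^T\mathcal B-z^2)$. Integrating along each coordinate gives
$$\mathbb E\big[|\nabla_\xi\varsigma|\,;\ 0<\varsigma\le\delta\big]\le N^3\cdot nN\cdot\delta .$$
With (S12), this gives $\mathbb P_{x,\omega}(\Omega',\,0<\varsigma\le N^{-5})\le KnN^{-1/2}\to0$.

The event $\varsigma=0$ is null unless $\det\mathcal B$ vanishes identically. In that case $\mathcal B$ has locally constant rank almost everywhere. At such points the gradient in (S12) vanishes for null vectors, so $\Omega'$ is a null event. ∎

### B. The determinant

**Lemma 6.** *Let $\eta>0$.*

*(a) Uniformly on $\mathcal A_*$, we have $\mathbb P_{x,\omega}\big(\Omega,\ \varsigma(\mathcal J_m)\ge N^{-5},\ \mathcal V\le e^{N(\Sigma(L)-\eta)}\big)\to0$.*

*(b) There is $\delta_1>0$ such that, for large $N$ and whenever $|\omega-\omega_L|+\|Q-C_L\|_\infty\le\delta_1$,*
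$$\mathbb P_{x,\omega}\big(\Omega,\ \mathcal V\ge e^{N(\Sigma(L)+\eta)}\big)\le e^{-\kappa N^2/n^2}.$$

*Proof.* For a matrix $B$ with singular values $s_i$, let $\mathcal D_\delta(B)=\prod_i(s_i^2+\delta^2)^{1/2}$. Let $J_\perp$ be the compression of $J_m$ to loops with values in $U^\perp$, and let $N'=N-n$. This matrix arises from $\mathcal J_m$ by deleting $O(n^2)$ rows and columns. By interlacing, on $\Omega$ and for $N^{-6}\le\delta\le1$,
$$\log\mathcal D_\delta(\mathcal J_m)=\log\mathcal D_\delta(J_\perp)+O(n^2\log N).$$

Under $\mathbb P_{x,\omega}$ we have $J_\perp=D-\Pi G_\perp\Pi$. The entries of $G_\perp$ are independent centered Gaussian processes with covariance $2Q/N$. Gaussian integration gives
$$\mathcal D_\delta(J_\perp)^{-1}=\Big(\frac{N'}{2\pi\delta}\Big)^{nN'/2}\int e^{-\frac{N'}{2\delta}\|J_\perp u\|^2-\frac{N'\delta}2\|u\|^2}\,du .$$
Averaging as in (S4), with $V$ the Gram matrix of $u$, we obtain
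$$\mathbb E\,\frac{(\det D)^{N'}}{\mathcal D_\delta(J_\perp)}=e^{O(n^2\log N)}\int(\det V)^{-(n+1)/2}e^{-N'F(V)}\,dV,\tag{S13}$$
where
$$F(V)=\mathcal K(DVD^T\|\mathcal SV+\delta)+\frac\delta2\operatorname{tr}V,\qquad\mathcal SV=\frac{2N'}N\,\Pi(Q\circ V)\Pi .$$

*Proof of (a).* Take $\delta=N^{-6}$. If $\varsigma(\mathcal J_m)\ge N^{-5}$, then $\mathcal D_\delta(\mathcal J_m)\le2(\det D)^N\mathcal V$. Bound the factor $\det V$ in (S13) as in (S5); the term $\frac\delta2\operatorname{tr}V$ makes the integral converge. By Markov's inequality, it then suffices to prove
$$\inf_V\mathcal K(DVD^T\|\mathcal SV+\delta)\ge\Sigma(L)-o(1).$$

By the Schur product theorem, $\mathcal SV\succeq\mathcal S_*V:=(2-o(1))\,\Pi(Q_*\circ V)\Pi$. So the relative entropy is at least
$$F_*(V)=\sum_i\phi(\mu_i),$$
where the $\mu_i$ are the eigenvalues of $(DVD^T)^{-1}\mathcal S_*V$.

We first reduce to diagonal $V$, using the matrix geometric mean $\#$ [17]. It is symmetric, monotone and homogeneous, and it commutes with congruences and exterior powers. Ando's inequality gives $\mathcal S_*(V\#V')\preceq\mathcal S_*V\,\#\,\mathcal S_*V'$.

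If $B\preceq zA$ and $B'\preceq z'A'$, then $B\#B'\preceq\sqrt{zz'}\,A\#A'$. Apply this to all exterior powers. It shows that the vector $\log\mu(V\#V')$ is weakly majorized by the mean of the ordered vectors $\log\mu(V)$ and $\log\mu(V')$. Since $\phi(e^y)$ is convex and non-decreasing,
$$F_*(V\#V')\le\tfrac12\big(F_*(V)+F_*(V')\big).$$

The functional $F_*$ is invariant under time shifts. If $V$ is invariant under the shift by $2\alpha$, its geometric mean with its shift by $\alpha$ is invariant under the shift by $\alpha$. Taking $\alpha=\pi,\pi/2,\dots$, we reach in finitely many steps a matrix that is diagonal in the Fourier basis, without increasing $F_*$.

For diagonal $V$, the functional $F_*$ is the sum in (5), with $c$, $v$ and the sum truncated to $|j|\le m$, and with coefficients perturbed by factors $1+o(1)$. Take near-minimizers with bounded values, normalized by $v_0=1$. The ratios inside $\phi$ are bounded, so $\kappa c_j/d_j\le v_j\le K/c_j$. Pass to a pointwise limit. Fatou's lemma, applied to the convolution and then to the sum, gives $\liminf\,\inf F_*\ge\Sigma(L)$.

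*Proof of (b).* We construct a test matrix for (S13). The infimum (5) is finite (Section VI). Choose $v$ with value at most $\Sigma(L)+\eta/8$, and put
$$\tilde v_j=v_j+\frac{\sqrt\delta}{d_j},\qquad y_j=\max\Big\{1,\frac{2(c*\tilde v)_j+\delta}{d_j\tilde v_j}\Big\}.$$
The fraction lies between the original ratio and $2(c*d^{-1})_j+\sqrt\delta$. For $\delta\le\frac14$, the latter is below $1$ outside a fixed finite set of indices. Hence $\sum\phi(y_j)\le\Sigma(L)+\eta/4$ for small $\delta$.

Iterate the map $v^\circ\mapsto(2c*v^\circ+\delta)/(dy)$ starting from $0$. The iterates increase and stay below $\tilde v$, so they converge to a fixed point $v^\circ$. Choose $k$ with $d_k\ge4\|c\|_1$. Summing the recursion over $|j|>k$ gives
$$\|v^\circ\|_1\le2\sum_{|j|\le k}\tilde v_j+K\delta ,$$
which is bounded uniformly in $\delta$. Fix $\delta$ so small that also $\delta\|v^\circ\|_1\le\eta/8$.

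Let $H=\operatorname{diag}(d_jv_j^\circ)$ and $\Gamma=\operatorname{diag}(y_jd_jv^\circ_j)$, with $|j|\le m$. Then
$$\mathcal K(H\|\Gamma)\le\sum\phi(y_j),\qquad\Gamma\succeq\delta,\qquad\|\Gamma-H\|_{HS}\le K,$$
where the last bound uses $(1-1/y)^2\le4\phi(y)$ for $y\ge1$.

Take $V=D^{-1}H(D^{-1})^T$. Multiplying a kernel by a bounded function is continuous in Hilbert-Schmidt norm, so
$$\|\mathcal SV+\delta-\Gamma\|_{HS}\le K\delta_1+o(1).$$
The gradient of $\mathcal K(H\|\cdot)$ at $\Gamma$ is $\frac12\Gamma^{-1}(\Gamma-H)\Gamma^{-1}$. It stays bounded in Hilbert-Schmidt norm along the segment from $\Gamma$ to $\mathcal SV+\delta$. For small $\delta_1$ we conclude that $F(V)\le\Sigma(L)+\eta/2$.

Since $V\succeq\kappa/m^2$, the same bound holds, up to $o(1)$, within distance $N^{-2}$ of $V$. So (S13) is at least $e^{-N(\Sigma(L)+\eta/2)-o(N)}$.

It remains to use concentration. The function $\log\mathcal D_\delta$ is $\sqrt{nN}/(2\delta)$-Lipschitz in Hilbert-Schmidt norm, and $\|\Pi G_\perp\Pi\|_{HS}^2\le Kn|\xi|^2/N$. So $\log\mathcal D_\delta(J_\perp)$ is a $Kn$-Lipschitz function of $\xi$. Gaussian concentration gives
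$$\mathbb E\log\mathcal D_\delta(J_\perp)\le-\log\mathbb E\,\mathcal D_\delta(J_\perp)^{-1}+Kn^2 ,$$
and it bounds the probability of a deviation $\eta N/4$ by $e^{-\kappa N^2/n^2}$. Since $(\det D)^N\mathcal V\le\mathcal D_\delta(\mathcal J_m)$, (b) follows. ∎

## V. Selection of the DMFT solution and proof of the theorems

### A. Excluding multiple covers

Lemma 1(a) leaves several zeros of the relative entropy. We show that loops satisfying the bounds of Lemma 4(c) can approach only one of them. These bounds depend only on $Q$.

**Lemma 7.** *Let $(y,\omega)$ be a sequence satisfying the bounds of Lemma 4(c), with $N\to\infty$, $\omega\to\omega_L$ and $I\to0$. Then $Q\to C_L$ uniformly.*

*Proof.* Since $I\to0$, all eigenvalues of $\Xi^{-1}DQD^T$ tend to $1$. So for fixed trigonometric polynomials $\varphi,\psi$,
$$\varphi^T(DQD^T-\Xi)\psi=o(1)\,(\varphi^T\Xi\varphi)^{1/2}(\psi^T\Xi\psi)^{1/2}.\tag{S14}$$
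The kernels $Q$ are equicontinuous, and every limit $C$ is a non-zero solution of $\square C=C^2$.

Suppose that a limit differs from $C_L$, and apply Lemma 1(a). If $C=C_{L/k}$ with $k\ge2$, keep this $k$. If $C\equiv1$, take $k=L/2\pi$ when this is an integer, and $k=2$ otherwise. In each case, every $L$-periodic solution of $-V''+V-2CV=0$ has all its frequencies in $k\mathbb Z$. For $C_{L/k}$ this is Lemma 1(c), and for $C\equiv1$ the equation is $V''=-V$.

Write $y=y_0+\tau z$, with $y_0=P_ky$ and $\|z\|=1$. Then $\tau\to0$, $\tau\ge N^{-b-1}\gg\epsilon$ and $\|z\|_{H^1}\le K$. Along a subsequence,
$$z(t)\cdot y_0(t')\to R(t,t'),\qquad z(t)\cdot z(t')\to V(t,t').$$
If $\varphi$ has no frequency in $k\mathbb Z$, then
$$\int\varphi\,Dy=\tau\int\varphi\,Dz,\qquad\int\varphi\,y\otimes y=\tau\int\varphi\,(y_0\otimes z+z\otimes y_0)+O(\tau^2).$$

First take $\psi$ with all its frequencies in $k\mathbb Z$, and divide (S14) by $\tau$. In the limit, $\square R=2CR$ holds against these test functions. Both sides have $t$-frequencies outside $k\mathbb Z$ and $t'$-frequencies inside it, so the equation holds identically. By Lemma 1(b), $R$ depends only on $t-t'$. With these frequencies, this forces $R=0$.

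Next take $\psi$ with no frequency in $k\mathbb Z$, and divide (S14) by $\tau^2$. In the same way,
$$\square V=2CV+2R(t,t')R(t',t)=2CV .$$
So $V$ depends only on $t-t'$, solves $-V''+V-2CV=0$, and has no frequency in $k\mathbb Z$. Hence $V=0$, which contradicts $\|z\|=1$. ∎

### B. Lower bounds

Fix $\eta>0$. Call a point of $\mathcal A_*$ *good* if
$$\|E\|\le\sqrt\epsilon,\qquad\varsigma(\mathcal J_m)\ge N^{-5},\qquad\mathcal V\ge e^{N(\Sigma(L)-\eta)}.$$
Points with $\|E\|>\sqrt\epsilon$ contribute at most $e^{-N^2}$ to $Z(\mathcal A_*)$, deterministically. Combine Lemmas 2, 5 and 6(a) with (S6) and (S10). With probability tending to one, the good points contribute at least $\frac12\mathbb EZ(\mathcal A_*)=e^{o(N)}$.

At a good point, tameness gives $\|Dx-f(x)\|=O(N^{-\infty})$, and Lemma 3(a) gives $\varsigma(\mathcal J)\ge\kappa N^{-5}$. The map $(x,\omega)\mapsto Dx-f(x)$ from $H^1\times\mathbb R$ to $L^2$ has bounded second derivative. The Newton-Kantorovich theorem therefore yields an exact periodic solution at distance $O(N^{-\infty})$, with $\varsigma(\mathcal J)\ge N^{-6}$.

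The first Fourier coefficient of this solution is non-zero, so its period is minimal. It is thus the lift of a regular orbit $\gamma$ with $L\le\ell_\gamma\le L+3/N$. By (S1), $\Delta_L(\gamma)=o(1)$, so $\gamma\in\mathcal P$.

The good points are covered by the tubes of these orbits. By Lemma 4(b), each such tube has $Z(\mathcal O_\gamma)\le N^{O(1)}e^{-N(\Sigma(L)-\eta)}$. Hence, with probability tending to one and for every fixed $\delta>0$,
$$\mathcal N\ge e^{N(\Sigma(L)-2\eta)},\qquad\sum_{\gamma\in\mathcal P}w(\gamma)\ge e^{-o(N)}(1-e^{-L})^{-N}.\tag{S15}$$

### C. Proof of Theorem 2

Let $\mathcal A$ be a deterministic set as in (S5). By Lemma 4, (S5) and Markov's inequality, with probability tending to one,
$$\sum_{\gamma\in\mathcal R:\ \mathcal O_\gamma\subset\mathcal A}(1-e^{-\ell_\gamma})^Nw(\gamma)\le e^{o(N)}Z(\mathcal A)\le e^{o(N)-(N-n-1)\inf_{\mathcal A}I}.\tag{S16}$$
Take $\mathcal A$ large enough to contain every tube, and use $I\ge0$. This gives the upper bound on the total weight that matches (S15). It also shows that, for every $\delta'>0$, the orbits with $\ell_\gamma\ge L+\delta'$ carry an exponentially small fraction of the weight.

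It remains to treat the orbits with $L\le\ell_\gamma\le L+\delta'$ and $\Delta_L(\gamma)>\delta$. By (S1), there is $\delta''>0$ such that, for all small $\delta'$, their tubes lie in the set defined by the bounds of Lemma 4(c) together with
$$|2\pi/\omega-L|\le2\delta',\qquad\|Q-C_L\|_\infty\ge\delta'' .$$
By Lemma 7, if $\delta'$ is small enough, $I$ is bounded below by a positive constant on this set for all large $N$. Comparing (S16) with (S15) completes the proof. ∎

### D. Proof of Theorem 1

For small $\delta$, (S1) places the tubes of all regular orbits with $\Delta_L\le\delta$ inside the set of Lemma 6(b). By that lemma, (S5) and (S10), the points of this set with $\mathcal V\ge e^{N(\Sigma(L)+\eta)}$ contribute at most $e^{-\kappa N^2/n^2}$ to $Z$, with probability tending to one.

On the other hand, $|\det(1-M_\gamma)|\le(1+\|\mathcal M\|)^N\le e^{KN}$, so every tube has $Z(\mathcal O_\gamma)\ge e^{-KN}$. No tube can therefore consist entirely of such points. By Lemma 4(b), every orbit under consideration satisfies
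$$Z(\mathcal O_\gamma)\ge e^{-N(\Sigma(L)+\eta)-o(N)} .$$

The tubes are disjoint and their total contribution is at most $e^{o(N)}$. Hence $\mathcal N\le e^{N(\Sigma(L)+2\eta)}$, which matches (S15).

For the same reason, at most $e^{N(\Sigma(L)-3\eta)+o(N)}$ tubes have $Z(\mathcal O_\gamma)\ge e^{-N(\Sigma(L)-3\eta)}$. By (S15), these are an exponentially small fraction of the orbits. For all the others, Lemma 4(b) gives (6) with error $3\eta+O(\delta)+o(1)$. Since $\eta$ is arbitrary, this proves Theorem 1, apart from the bounds on $\Sigma$. ∎

## VI. Bounds on the complexity

*Positivity.* Let $v$ be a positive even sequence, and let $Y$ be the supremum of the ratios in (5). By (S3), for every $m$,
$$Y\sum_{|j|\le m}d_jc_jv_j\ge2\sum_{|j|\le m}c_j(c*v)_j\ge(2-O(m^{-2}))\sum_{|l|\le m}d_lc_lv_l .$$
So $Y\ge2$, and $\Sigma(L)\ge\phi(2)=\frac12\log2-\frac14$.

*Upper bound.* Take $v\equiv1$. The ratios are $2C_L(0)/d_j\le3/d_j$. Hence $\Sigma(L)$ is finite, and
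$$\limsup_{L\to\infty}\frac{\Sigma(L)}L\le\frac1{2\pi}\int_{-\sqrt2}^{\sqrt2}\phi\Big(\frac3{1+\nu^2}\Big)d\nu=\frac1\pi\Big(\frac{7\sqrt2}9-\arctan\sqrt2\Big)<0.047 .$$

*Linear growth.* As $L\to\infty$, we have $a/\omega_L=\mathbf K'/\beta\to\pi$. By (S2), $c_j/\omega_L$ is asymptotic to $3\nu/\sinh(\pi\nu)$, uniformly for $\nu=\omega_Lj\neq0$ in compact sets. Recall also that $c_0\ge c_1$.

Let $B=\{j:|\omega_Lj|\le\frac12\}$, so that $|B|\sim L/2\pi$. The inequality of arithmetic and geometric means gives
$$\log(c*v)_j\ge\log|B|+\frac1{|B|}\sum_{l\in B}\log(c_{j-l}v_l).$$
Subtract $\log v_j$ and average over $j\in B$, so that $v$ cancels. Use $\log(\sinh z/z)\le z^2/6$ and $\log(1+\nu^2)\le\nu^2$. Uniformly in $v$, for large $L$,
$$\frac1{|B|}\sum_{j\in B}\log\frac{2(c*v)_j}{d_jv_j}\ge\log\frac6\pi-\frac{\pi^2}{36}-\frac1{12}-o(1)>0.289 .$$
Since $\phi(e^y)$ is convex and non-decreasing, $\Sigma(L)\ge|B|\,\phi(e^{0.289})$. Finally $\phi(e^{0.289})/2\pi>0.003$, which completes the proof of Theorem 1. ∎
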